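\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,theorem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\bm{\mathcal{B}}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ \ }
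\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Limits on the Gain from Collapsing in MCMC Algorithms for Student-$t$ Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much the standard data augmentation algorithm for Student-$t$ regression can be accelerated by collapsing or expanding the error scale, the two devices by which Hamura (2026) obtained trace-class operators under an improper prior.
We use the independence Jeffreys prior, fix the degrees of freedom $\nu$, and allow all data with $n$ observations, $p\ge1$ covariates, and $d$ responses for which the posterior is proper.
The gain from collapsing is the largest ratio of Dirichlet forms.
It bounds the ratio of spectral gaps and is, within a factor of two, the largest ratio of asymptotic variances for functions of the mixing variables.
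First, for $d=1$, the gain is at most a constant times $n/p$, and there are data on which the ratio of spectral gaps has this order.
Second, for $d=2$, the gain is at most polynomial in $n$.
Third, for fixed $d\ge3$ and $p$, the largest gain is exponential in $n$ if $nd/(\nu+d)$ is an integer, and linear in $n$ if this number stays away from the integers.
Finally, for $d\ge3$, the working priors covered by the known trace-class result gain only $O(n)$, so that collapsing can improve on them by an exponential factor.
\end{abstract}

\section{Introduction}
Posterior samples under Student-$t$ regression models are usually produced by a data augmentation algorithm which alternates between the parameters and gamma mixing variables.
Under improper priors, conditions for its geometric ergodicity were given by \cite{rh2010}, \cite{hjkq2018}, and \cite{h2024}.
The trace-class results of \cite{qh2018} require errors with lighter tails.

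Hamura \cite{h2026} recently showed that a one-dimensional move of the error scale changes the nature of the Markov operator.
For univariate responses, the standard operator is not trace-class, whereas collapsing the error variance gives a trace-class operator under a condition on the degrees of freedom.
For multivariate responses, a scalar working parameter with a suitable gamma prior also gives a trace-class operator.
These results are qualitative.
They leave open how much faster the new algorithms are and how much could be gained by a better move of the scale.

General theory mostly points in the opposite direction.
In two-block samplers, collapsing and parameter expansion do no harm (\cite{lwk1994}, \cite{hm2008}), and collapsed samplers inherit a spectral gap from full Gibbs samplers (\cite{mh2026}).
The closest tool for a reverse inequality is spectral gap decomposition (see \cite{q2025} and the references there), which uses the worst conditional chain for the collapsed variable.
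Here, however, the conditional density of the log scale can be almost flat on an arbitrarily long interval, in which case the conditional chain is arbitrarily slow.
We are not aware of an earlier reverse inequality for this model which is uniform in the data.

In this paper, we obtain such inequalities, together with examples, under the independence Jeffreys prior and with fixed degrees of freedom $\nu$.
The main idea is that the regression coefficients tend to leave the region in which the scale is poorly determined.
How fast they leave depends on the number $d$ of responses, because the Laplacian of $\log\|\z\|$ on $\R^d\setminus\{\bm 0\}$ has the sign of $d-2$.

In Section \ref{sec:pre}, we define the gain from collapsing and show that it limits every move of the scale.
In Section \ref{sec:uni}, we prove that for $d=1$ the largest gain over data with a proper posterior has exact order $n/p$, where $n$ is the sample size and $p\ge1$ is the number of covariates.
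In particular, if $n/p$ is bounded, the spectral gap of the collapsed algorithm of \cite{h2026} is within a constant factor of the standard one on every such data set.
In Section \ref{sec:multi}, we prove a polynomial bound for $d=2$ and show that for $d\ge3$ the answer depends on the arithmetic of $n$.
For example, if $d=\nu=3$ and $p$ is fixed, the largest gain is linear in $n$ for odd $n$ and exponential in $n$ for even $n$.
Two longer proofs are given in the Supplementary Materials.

\section{Preliminaries}
\label{sec:pre}
\subsection{The model and conditional distributions}
Let $p,d\ge1$, $n\ge p+d$, and $a,b>0$. Suppose that
\begin{align*}
\y_i\sim{\rm N}_d(\B^\top\x_i,\Si/u_i),\quad u_i\sim{\rm Ga}(a,b),\quad i=1,\dots,n,\qquad (\B,\Si)\sim|\Si|^{-(d+1)/2}.
\end{align*}
Let $\X\in\R^{n\times p}$ and $\Y\in\R^{n\times d}$ have rows $\x_i^\top$ and $\y_i^\top$.
We call the data {\it admissible} if the posterior is proper.
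This forces $(\X,\Y)$ to have rank $p+d$, and Lebesgue-almost all data are admissible (\cite{fs1999}).
Expectations refer to the posterior distribution.
We write
\begin{align*}
\nu=2a,\qquad \kappa=\frac{\nu+d}{2},\qquad N=\frac{nd}{2}\ge1,\qquad \Delta={\rm dist}\Big(\frac{nd}{\nu+d},\mathbb{Z}\Big).
\end{align*}
The letters $M$ and $c$ denote positive constants which depend only on $(d,\nu)$ and may change from line to line.

Write $2b\Si=e^t\Si_0$ with $|\Si_0|=1$, and let $\gamma=(\B,\Si_0)$ and $\theta=(\gamma,t)$.
The prior is the product of $d\B\,dt$ and a measure for $\Si_0$.
With $\br_i=\Si_0^{-1/2}(\B^\top\x_i-\y_i)$, the posterior density of $\theta$ relative to the prior is proportional to $e^{-V}$, where
\begin{align*}
V=Nt+\kappa\sum_{i=1}^n\log(1+e^{-t}\|\br_i\|^2).
\end{align*}
For functions of $\theta$, a prime denotes a derivative in $t$. Setting $w_i=\|\br_i\|^2/(e^t+\|\br_i\|^2)$, we have
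\begin{align}
V'=N-\kappa\sum_{i=1}^nw_i,\qquad V''=\kappa\sum_{i=1}^nw_i(1-w_i).\label{eq:V}
\end{align}
Given $\theta$, the mixing variables are independent and
\begin{align}
u_i\sim{\rm Ga}\big(\kappa,\,b(1+e^{-t}\|\br_i\|^2)\big).\label{eq:u}
\end{align}
Given $\bu$, let $\bm U={\rm Diag}\,\bu$, $\widehat\B=(\X^\top\bm U\X)^{-1}\X^\top\bm U\Y$, and $\bm S=(\Y-\X\widehat\B)^\top\bm U(\Y-\X\widehat\B)$. Then
\begin{align}
\Si^{-1}\sim{\rm Wishart}_d(n-p,\bm S^{-1}),\qquad \B\,|\,\Si\sim{\rm N}_{p,d}(\widehat\B,(\X^\top\bm U\X)^{-1},\Si).\label{eq:theta}
\end{align}
In particular, with $\psi_1$ the trigamma function, $\Var(t|\bu)$ is the constant
\begin{align}
\varsigma=\frac1{d^2}\sum_{j=1}^d\psi_1\Big(\frac{n-p-j+1}{2}\Big)\le\frac{6}{n-p-d+1}.\label{eq:vs}
\end{align}

\subsection{The algorithms and the gain}
\begin{algo}
\label{algo}
The variables $\theta$ and $\bu$ are updated in three steps.
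\begin{itemize}
\item Sample $\theta$ from (\ref{eq:theta}).
\item Do one of the following.
\begin{itemize}
\item[(S)] Leave $t$ unchanged.
\item[(P)] Sample $\alpha\sim{\rm Ga}(e_0,f_0)$, let $\tilde t=t+\log\alpha$, and redraw $t$ from $p(t|\gamma,\tilde t)$.
\item[(C)] Redraw $t$ from the log-concave density $p(t|\gamma)$.
\end{itemize}
\item Sample $\bu$ from (\ref{eq:u}).
\end{itemize}
\end{algo}

Version (S) is the standard algorithm, and (P) is the parameter expanded Algorithm 4.1 of \cite{h2026}.
For $d=1$, (C) is the collapsed Algorithm 3.2 of \cite{h2026}.
For general $d$, it is the formal limit $e_0=f_0=0$ of (P), as in \cite{lw1999} and \cite{mvd1999}.

In each version, the chain for $\bu$ is reversible with a positive operator.
The Dirichlet forms of a square-integrable $g=g(\bu)$ are
\begin{align*}
\cE_S(g)=E\Var(g|\theta)\ \le\ \cE_P(g)=E\Var(g|\gamma,\tilde t)\ \le\ \cE_C(g)=E\Var(g|\gamma).
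\end{align*}
We define the {\it gain from collapsing} as $\cG=\sup_g\cE_C(g)/\cE_S(g)\ge1$, the supremum being over nonconstant $g$.

The spectral gap is $\delta=\inf_g\cE(g)/\Var(g)$. Therefore,
\begin{align}
\delta_S\le\delta_P\le\delta_C\le\cG\delta_S.\label{eq:gap}
\end{align}
The two marginal chains of a two-block sampler have the same gap (\cite{lwk1994}).
Thus, $\delta_S$ and $\delta_C$ are also the infima of $E\Var(h|\bu)/\Var(h)$ over functions $h$ of $\theta$ and of $\gamma$, respectively.

The asymptotic variance $v(g)$ of an ergodic average satisfies $v(g)\ge\Var(g)$ and
\begin{align*}
v(g)+\Var(g)=2\sup_{\tilde g}\{2\Cov(g,\tilde g)-\cE(\tilde g)\}.
\end{align*}
By duality, $\cG$ is the smallest constant such that $v_S(g)+\Var(g)\le\cG\{v_C(g)+\Var(g)\}$ for all $g$.
Hence the supremum of $v_S(g)/v_C(g)$ lies between $\cG$ and $2\cG$.
For a function $h$ of $\gamma$, we have $v(h)=\Var(h)+v(g)+\Var(g)$ with $g=E[h|\bu]$, so that $v_S(h)\le\cG v_C(h)$.

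\begin{remark}
\label{rem:all}
Replace the last two steps of Algorithm \ref{algo} by any update of $(t,\bu)$ which preserves $p(t,\bu|\gamma)$.
This covers every proper working prior for the scale, as well as the Haar PX-DA algorithm of \cite{rh2010}.
In stationarity, both $g(\bu_{\rm old})$ and $g(\bu_{\rm new})$ are at $L^2$ distance $\cE_C(g)^{1/2}$ from $E[g|\gamma]$.
Therefore, the Dirichlet form $E\{g(\bu_{\rm new})-g(\bu_{\rm old})\}^2/2$ is at most $2\cG\cE_S(g)$.
An upper bound on $\cG$ thus limits all such algorithms.
\end{remark}

\subsection{Two criteria}
To prove upper bounds, we condition on $\Si_0$.
After multiplying $\Y$ and $\B$ on the right by $\Si_0^{-1/2}$, we may then take $\Si_0=\bm I$.
Let $\nabla$ be the gradient in $\B$, and define
\begin{align*}
\bm J_t=2\kappa\sum_{i=1}^n\frac{\x_i\x_i^\top}{e^t+\|\br_i\|^2},\qquad \|\nabla\phi\|_t^2=\tr\{(\nabla\phi)^\top\bm J_t^{-1}\nabla\phi\}.
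\end{align*}
Thus, $\|\nabla\phi\|_t$ is the largest directional derivative $\partial_{\bm\xi}\phi$ with $\tr(\bm\xi^\top\bm J_t\bm\xi)=1$.
For such $\bm\xi$, the Cauchy--Schwarz inequality gives $(\partial_{\bm\xi}V'')^2\le2\kappa\sum_iw_i(1-w_i)^2(1-2w_i)^2$. Hence
\begin{align}
\|\nabla V''\|_t^2\le2V''.\label{eq:gradV}
\end{align}
The next result is proved in Section \ref{sec:S1}.

\begin{prp}
\label{prp:main}
Suppose that the data are admissible.
\begin{itemize}
\item[{\rm(i)}] Let $K\ge1$ and $0<\tau\le N$. Suppose that, with $\Si_0=\bm I$ and the given $\X$,
\begin{align}
\tau^2\int\phi^2e^{-V}d\B\le K\int\{\min(\tau^2,V'')\phi^2+\|\nabla\phi\|_t^2\}e^{-V}d\B\label{eq:U}
\end{align}
for all $\Y$, all $t$, and all bounded $C^1$ functions $\phi$ on $\R^{p\times d}$. Then $\cG\le1+250K^2nd/\tau^2$.
\item[{\rm(ii)}] If $\Delta>0$, then $\cG\le1+330nd/\Delta^2$.
\end{itemize}
\end{prp}

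\section{The Case of Univariate Responses}
\label{sec:uni}
In this section, $d=1$ and we write $\be$ for $\B$.

\subsection{An upper bound}
\begin{thm}
\label{thm:upper}
Let $d=1$. For all $\nu>0$ and all admissible data,
\begin{align*}
\cG\le M_0\Big(1+\frac1\nu\Big)^4\frac np,
\end{align*}
where $M_0$ is an absolute constant.
\end{thm}

Ties, outliers, and leverage points are all allowed.
The proof gives $M_0=3\times10^5$, which we have not tried to optimize.
By (\ref{eq:gap}), the relaxation time $1/\delta_C$ is at least $cp/n$ times that of the standard algorithm.

\pf{Proof of Theorem \ref{thm:upper}}
We verify (\ref{eq:U}) with $\tau=\sqrt p\le n/2$ by the vector field method for Hardy inequalities.
Fix $t$ and let $\epsilon=1-1/(2\kappa)=\nu/(\nu+1)$. Let
\begin{align*}
D_i=\frac1{e^t+r_i^2},\qquad \bm D={\rm Diag}(D_i),\qquad \bm P=\bm D^{1/2}\X(\X^\top\bm D\X)^{-1}\X^\top\bm D^{1/2}.
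\end{align*}
The diagonal entries $h_i$ of the projection $\bm P$ lie in $[0,1]$ and sum to $p$.
Define
\begin{align*}
s_i=D_i^{1/2}r_i,\qquad \zeta_i=(1-2w_i)r_i,\qquad \eta_i=(1-2w_i)s_i,\qquad \bm v=(\X^\top\bm D\X)^{-1}\X^\top\bm D\bm\zeta.
\end{align*}
Note that $s_i^2=w_i$, that $dD_i/dr_i=-2D_i^2r_i$, and that $d\zeta_i/dr_i=1-2w_i-4w_i(1-w_i)$.
Since $D_i^{1/2}\x_i^\top\bm v=(\bm P\bm\eta)_i$,
\begin{align*}
{\rm div}\,\bm v&=\sum_{i=1}^n\frac{h_i}{D_i}\Big\{\frac{d(D_i\zeta_i)}{dr_i}-\frac{dD_i}{dr_i}\x_i^\top\bm v\Big\}\\
&=\sum_{i=1}^nh_i\{1-8w_i(1-w_i)\}+2\sum_{i=1}^nh_is_i(\bm P\bm\eta)_i.
\end{align*}
Let $L^2=\bm v^\top\bm J_t\bm v=2\kappa\|\bm P\bm\eta\|^2$.
Since $s_i=2(1-w_i)s_i-\eta_i$,
\begin{align*}
-\bm v^\top\nabla V=-2\kappa\bm s^\top\bm P\bm\eta=L^2-4\kappa\sum_{i=1}^n(1-w_i)s_i(\bm P\bm\eta)_i.
\end{align*}
We apply the Cauchy--Schwarz inequality to the two sums involving $\bm P\bm\eta$, using $\sum_ih_i^2s_i^2\le p$ and $\kappa\sum_i(1-w_i)^2s_i^2\le V''$. This gives
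\begin{align}
{\rm div}\,\bm v-\bm v^\top\nabla V&\ge p-\frac{8V''}{\kappa}-2\sqrt{(1-\epsilon)p}\,L+L^2-2\sqrt{2V''}\,L\nonumber\\
&\ge\frac\epsilon2p+\frac\epsilon4L^2-\frac{12}\epsilon V''.\label{eq:div}
\end{align}
The second line follows from $2\sqrt{(1-\epsilon)p}\,L\le(1-\epsilon/2)(p+L^2)$, from $2\sqrt{2V''}L\le\epsilon L^2/4+8V''/\epsilon$, and from $8/\kappa=16(1-\epsilon)\le4/\epsilon$.

Let $\phi$ be bounded and $C^1$, and assume that $\int\|\nabla\phi\|_t^2e^{-V}d\be<\infty$, as we may.
Multiply (\ref{eq:div}) by $\phi^2e^{-V}$ and integrate by parts.
There is no boundary term, because $e^{-V}$ is integrable in $\be$ and $L^2\le2\kappa n$ implies $\|\bm v\|=O(1+\|\be\|)$.
Since $|2\phi\bm v^\top\nabla\phi|\le\epsilon L^2\phi^2/4+4\|\nabla\phi\|_t^2/\epsilon$, we obtain
\begin{align}
\epsilon^2p\int\phi^2e^{-V}d\be\le\int(24V''\phi^2+8\|\nabla\phi\|_t^2)e^{-V}d\be.\label{eq:hardy}
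\end{align}

Finally, let $\chi^2=p/(p+V'')$.
Then $V''\chi^2=p(1-\chi^2)\le\min(p,V'')$, and (\ref{eq:gradV}) gives $\|\nabla\chi\|_t^2\le(1-\chi^2)/(2p)$.
Apply (\ref{eq:hardy}) to $\chi\phi$ and add $\epsilon^2p\int(1-\chi^2)\phi^2e^{-V}d\be$ to both sides. Since $24p+8/p+\epsilon^2p\le33p$,
\begin{align*}
\epsilon^2p\int\phi^2e^{-V}d\be\le\int\{33\min(p,V'')\phi^2+16\|\nabla\phi\|_t^2\}e^{-V}d\be.
\end{align*}
The result follows from part (i) of Proposition \ref{prp:main} with $K=33/\epsilon^2$.
\epf

\subsection{An example which attains the bound}
\begin{thm}
\label{thm:lower}
Let $d=1$ and $n>p\ge1$. Let $(\x_i,y_i)=(\bm e_i,0)$ for $i\le p$, where $\bm e_i$ is the $i$th unit vector, and let $(\x_i,y_i)=(\bm0,2^i)$ for $i>p$.
These data are admissible and satisfy $\delta_C/\delta_S\ge cn/p$.
Moreover, $\cG\ge cn/p$ for all admissible data in a neighborhood of them.
\end{thm}

Thus, the suprema over the data of $\cG$ and of $\delta_C/\delta_S$ both have order $n/p$.
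For $\cG$, this remains true if we consider only data in general position.

\pf{Proof of Theorem \ref{thm:lower}}
Under the posterior, $t,u_1,\dots,u_p$ are independent, $u_j\sim{\rm Ga}(a,b)$ for $j\le p$, and $t$ has the proper density proportional to $e^{-V_0}$, where
\begin{align*}
V_0=(n-p)t/2+\kappa\sum_{i>p}\log(1+4^ie^{-t}).
\end{align*}
The function $V_0''/\kappa$ is a sum of translates of the logistic density at spacing $\log4$.
Therefore, $V_0''\le\kappa(1/4+1/\log4)<\kappa$.
Since $\Cov(t,V_0')=1$ and $\Var(V_0')=EV_0''$, we have $\Var(t)\ge1/\kappa$.
The test function $t$ and (\ref{eq:vs}) give
\begin{align*}
\delta_S\le\frac{6}{(n-p)\Var(t)}.
\end{align*}

Next, let $h(\be)$ be bounded.
Given $(t,\bu)$, the $\beta_j$ are independent ${\rm N}(0,e^{l_j}/(2b))$ variables, where $l_j=t-\log u_j$.
Hence $\bar h=E[h|t,\bu]$ is a function of $(l_1,\dots,l_p)$, and the Cram\'er--Rao inequality gives $\sum_j(\partial\bar h/\partial l_j)^2\le\Var(h|t,\bu)/2$.
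The Poincar\'e constant of a log-concave law on $\R$ is at most $12$ times its variance (\cite{b1999}).
Applying this to the independent variables $t,\log u_1,\dots,\log u_p$, we get
\begin{align*}
\Var(\bar h)&\le12\Var(t)E\Big(\sum_j\frac{\partial\bar h}{\partial l_j}\Big)^2+12\psi_1(a)E\sum_j\Big(\frac{\partial\bar h}{\partial l_j}\Big)^2\\
&\le6\{p\Var(t)+\psi_1(a)\}E\Var(h|t,\bu).
\end{align*}
Since $E\Var(h|t,\bu)\le E\Var(h|\bu)$, it follows that $1/\delta_C\le1+6\psi_1(a)+6p\Var(t)$.
In particular, $\delta_S>0$ by Theorem \ref{thm:upper}, and
\begin{align*}
\frac{\delta_C}{\delta_S}\ge\max\Big[1,\ \frac{n-p}{36p+6\kappa\{1+6\psi_1(a)\}}\Big]\ge\frac{cn}p.
\end{align*}

For the last assertion, it suffices to show that $\cG$ is lower semicontinuous at these data.
Bounded functions with compact support in $(0,\infty)^n$ are dense in $L^2$.
Fix such a $g$, and let $\pi(\bu)$, $\pi(\theta)$, and $\pi(\be)$ be the marginals of the unnormalized posterior. Then
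\begin{align*}
\frac{\cE_C(g)}{\cE_S(g)}=\frac{\int\Var(g|\be)\pi(\be)d\be}{\int g^2\pi(\bu)d\bu-\int E[g|\theta]^2\pi(\theta)d\theta}.
\end{align*}
The integral over $\bu$ is continuous in the data.
The other two integrands are continuous in the data wherever no residual vanishes, so their integrals are lower semicontinuous by Fatou's lemma.
Hence the ratio is lower semicontinuous.
\epf

\section{The Case of Multivariate Responses}
\label{sec:multi}
\subsection{Upper bounds}
We interpret $n/\Delta^2$ as $\infty$ when $\Delta=0$.

\begin{thm}
\label{thm:multi_upper}
For all admissible data, $\cG\le M\min(n/\Delta^2,e^{Mn})$.
If $d=2$, we also have $\cG\le Mn^{19}$.
\end{thm}

We do not claim that the exponent $19$ is sharp.

\pf{Proof of Theorem \ref{thm:multi_upper}}
The bound involving $\Delta$ is part (ii) of Proposition \ref{prp:main}.
Let $K_n$ be as in Lemma \ref{lem:charges} below.
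By part (i) of the proposition, the other two bounds follow if (\ref{eq:U}) holds with $\tau=1$ and $K=Mn^3K_n$.

Let $\chi=\max(1-10V'',0)$. By (\ref{eq:gradV}), both $(1-\chi)^2$ and $\|\nabla\chi\|_t^2$ are at most $200\min(1,V'')$.
Writing $\phi=\chi\phi+(1-\chi)\phi$, we see that it is enough to prove
\begin{align}
\int\phi^2e^{-V}d\B\le Mn^3K_n\int\|\nabla\phi\|_t^2e^{-V}d\B\label{eq:red}
\end{align}
for locally Lipschitz $\phi$ which vanish outside $\{V''\le1/10\}$.
On this set, no $w_i$ equals $1/2$.
The set therefore splits into finitely many disjoint closed pieces according to which $w_i$ exceed $1/2$, and we may assume that $\phi$ vanishes outside one piece.
Call $i$ {\it large} if $w_i>1/2$ on that piece, and {\it small} otherwise.

We prove (\ref{eq:red}) with all rows of $\B$ fixed except the first, which we denote by $\z\in\R^d$.
Only the indices with $x_{i1}\ne0$ matter, and there is at least one.
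For these, write $\br_i=x_{i1}(\z-\bm b_i)$ and $\sigma_i=e^{t/2}/|x_{i1}|$.
On the piece, $\|\z-\bm b_i\|>\sigma_i$ for large $i$ and $\|\z-\bm b_i\|<\sigma_i$ for small $i$.
Since $\prod_i\max(w_i,1-w_i)^\kappa\ge e^{-4V''}>1/2$ there, $e^{-V}$ is within a factor of two of a constant multiple of
\begin{align*}
\Pi(\z)=\prod_{i\ {\rm large}}\|\z-\bm b_i\|^{-2\kappa}.
\end{align*}
Let $\varrho(\z)=\min_{i\ {\rm large}}\|\z-\bm b_i\|$ and $\sigma=\min_{i\ {\rm small}}\sigma_i$, where $\min\emptyset=\infty$. Then
\begin{align*}
\|\nabla\phi\|_t^2\ge\frac{\|\nabla_{\z}\phi\|^2}{(\bm J_t)_{11}}\ge\frac{\min(\varrho,\sigma)^2}{2\kappa n}\|\nabla_{\z}\phi\|^2.
\end{align*}
If $\varrho\le4n\sigma$ throughout the slice of the piece, then $\min(\varrho,\sigma)\ge\varrho/(4n)$, and Lemma \ref{lem:charges} gives (\ref{eq:red}).
Otherwise, the slice lies in a ball of radius $\sigma<\infty$ on which $\varrho\ge2n\sigma$.
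On this ball, $\Pi$ varies by a factor of at most $(1+1/n)^{2\kappa n}\le e^{2\kappa}$.
Then (\ref{eq:red}) follows from the Poincar\'e inequality $\int\phi^2d\z\le M\sigma^2\int\|\nabla_{\z}\phi\|^2d\z$ for functions vanishing outside the ball.
\epf

\begin{lem}
\label{lem:charges}
Let $1\le m\le n$ and $\bm b_1,\dots,\bm b_m\in\R^d$. Let $\Pi(\z)=\prod_i\|\z-\bm b_i\|^{-2\kappa}$ and $\varrho(\z)=\min_i\|\z-\bm b_i\|$.
If $\phi$ is locally Lipschitz and vanishes near every $\bm b_i$, then
\begin{align*}
\int\phi^2\Pi\,d\z\le K_n\int\varrho^2\|\nabla\phi\|^2\Pi\,d\z,
\end{align*}
where we can take $K_n=M4^{\kappa n}$ for every $d$ and $K_n=Mn^6$ for $d=2$, with $M\ge1$.
\end{lem}

The proof is given in Section \ref{sec:S2}.

\subsection{An example with three or more responses}
\begin{thm}
\label{thm:multi_lower}
Let $d\ge3$, $p\ge1$, and $n\ge p+d$. There is a nonempty open set of data in which all admissible data satisfy
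\begin{align*}
\cG\ge c\min\Big(\frac n{\Delta^2},\ \frac{e^{cn/p}}p\Big).
\end{align*}
\end{thm}

Together with Theorem \ref{thm:multi_upper}, this shows that the largest gain has exact order $n/\Delta^2$ whenever $\Delta>0$ and $n/p\ge M\log(n/\Delta)$.
In this range, the factor $1/p$ of Theorem \ref{thm:upper} is lost.
If $p$ is fixed and $\Delta=0$, the logarithm of the largest gain has exact order $n$ as $n\to\infty$.

The data in the example are very unbalanced, and the test function may be supported on an event of small probability.
The theorem concerns Dirichlet forms and asymptotic variances. It does not assert a large ratio of spectral gaps.

\pf{Proof of Theorem \ref{thm:multi_lower}}
Since $\cG\ge1$, we may assume that $n/p$ exceeds any given constant.
Let $f=f(\theta)$ be square-integrable and let $g=E[f|\bu]$.
Then $\cE_S(g)\le E(f-g)^2=E\Var(f|\bu)$.
By the triangle inequality, $\{E\Var(f|\gamma)\}^{1/2}\le\cE_C(g)^{1/2}+\{E(f-g)^2\}^{1/2}$. Therefore,
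\begin{align}
E\Var(f|\gamma)\le4\cG\,E\Var(f|\bu).\label{eq:test}
\end{align}

Let $\ell=\min(1/\Delta,e^n)$, and take admissible data in the open set of Lemma \ref{lem:trap} below.
In the notation of that lemma, let
\begin{align*}
f(\theta)=1(\gamma\in\Omega)\max(1-|t-t_0|/\ell,0).
\end{align*}
For each $\gamma\in\Omega$, the density $p(t|\gamma)$ varies by a factor of at most $e^{8\kappa}$ on $|t-t_0|\le\ell+1$.
Also, $\int_{t_0-\ell}^{t_0+\ell}(f-x)^2dt\ge\ell/6$ for every constant $x$. Hence
\begin{align}
E\Var(f|\gamma)\ge c\Pr(\theta\in\cA^+).\label{eq:num}
\end{align}

Next, let $\theta$ and $\theta^*$ be conditionally independent draws given $\bu$, so that they are consecutive states of the stationary standard chain.
Let $\mathcal U=\{\bu:\Pr(\theta\in\cA^+|\bu)\ge1/2\}$. Then $\Pr(\bu\in\mathcal U)\le2\Pr(\theta\in\cA^+)$ and
\begin{align*}
\Pr(\theta\in\cA,\bu\notin\mathcal U)\le2\Pr(\theta\in\cA,\theta^*\notin\cA^+)\le2\varepsilon\Pr(\theta\in\cA).
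\end{align*}
The function $f$ takes values in $[0,1]$ and vanishes outside $\cA$.
If $\theta,\theta^*\in\cA^+$, then $|f(\theta)-f(\theta^*)|\le|t-t^*|/\ell$.
By symmetry and (\ref{eq:vs}),
\begin{align*}
E\Var(f|\bu)&\le E[1(\theta\in\cA)\{f(\theta)-f(\theta^*)\}^2]\\
&\le3\varepsilon\Pr(\theta\in\cA)+\ell^{-2}E[1(\bu\in\mathcal U)(t-t^*)^2]\le(3\varepsilon+4\varsigma/\ell^2)\Pr(\theta\in\cA^+).
\end{align*}
Since $\varsigma\le M/n$, it follows from (\ref{eq:test}) and (\ref{eq:num}) that $\cG\ge c\min(n\ell^2,1/\varepsilon)$, which implies the theorem.
\epf

\begin{lem}
\label{lem:trap}
Let $d\ge3$ and $n/p\ge M$, and let $\ell\ge1$ satisfy $\ell\Delta\le1$.
There exist $t_0\in\R$, a compact set $\Omega$ of values of $\gamma$ with nonempty interior, and a nonempty open set of data such that the following hold for $\cA=\Omega\times[t_0-\ell,t_0+\ell]$ and $\cA^+=\Omega\times[t_0-\ell-1,t_0+\ell+1]$.
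\begin{itemize}
\item[{\rm(i)}] We have $|V'|<2\kappa/\ell$ on $\cA^+$.
\item[{\rm(ii)}] From every $\theta\in\cA$, one step of the standard chain leaves $\cA^+$ with probability less than $\varepsilon=Mpe^{-cn/p}$.
\end{itemize}
\end{lem}

\pf{Proof}
Neither assertion requires posterior propriety.
At data of full rank, $V'$ and, by Scheff\'e's lemma, the transition probabilities are continuous in $(\theta,\X,\Y)$.
By compactness, it suffices to find one data set of full rank satisfying (i) and (ii).

Let $\mathcal Z$ consist of the $d+1$ vertices of a regular simplex inscribed in the unit sphere and their negatives.
Write $\ave$ for the average over $\z\in\mathcal Z$.
Odd functions have average zero, and $\ave\z\z^\top=\bm I/d$.
Let $k$ be an integer nearest to $N/\kappa$ and let $m=\lfloor k/(p|\mathcal Z|)\rfloor\ge cn/p$.
For each $j\le p$ and $\z\in\mathcal Z$, take $m_{j\z}\in\{m,m+1\}$ observations equal to $(\bm e_j,\z)$, with $k$ observations in total.
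Let the other $n-k$ observations be $(\bm0,\bm0)$.
Denote the rows of $\B$ by $\bm\mu_j$ and let $\bm A=\log\Si_0$, which has trace zero. For a small constant $\eta>0$, let
\begin{align*}
\Omega=\{\max_j\|\bm\mu_j\|\le\eta,\ \|\bm A\|_F\le\eta\}.
\end{align*}
On $\Omega$, we have $|V'|\le\kappa\Delta+Mne^t$ by (\ref{eq:V}). Thus, (i) holds if $t_0$ is sufficiently negative.

For (ii), let $\omega_{j\z}$ be $be^{-t}/(m\kappa)$ times the sum of the $u_i$ attached to $(\bm e_j,\z)$. By (\ref{eq:u}),
\begin{align*}
\omega_{j\z}=\frac{\Gamma_{j\z}/(m\kappa)}{e^t+(\z-\bm\mu_j)^\top e^{-\bm A}(\z-\bm\mu_j)},\qquad\Gamma_{j\z}\sim{\rm Ga}(m_{j\z}\kappa,1).
\end{align*}
Define
\begin{align*}
\hat{\bm\mu}_j=\frac{\ave\omega_{j\z}\z}{\ave\omega_{j\z}},\qquad \bm C=\frac dp\sum_{j=1}^p\ave\omega_{j\z}(\z-\hat{\bm\mu}_j)(\z-\hat{\bm\mu}_j)^\top.
\end{align*}
By (\ref{eq:theta}), the next state is given by
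\begin{align*}
e^{t^*-t}\Si_0^*=\frac{2\kappa mp|\mathcal Z|}{d(n-p)}\bm C^{1/2}\bm W^{-1}\bm C^{1/2},\qquad
\bm\mu_j^*=\hat{\bm\mu}_j+\Big(\frac{e^{t^*-t}\Si_0^*}{2m\kappa\sum_{\z}\omega_{j\z}}\Big)^{1/2}\bm\xi_j,
\end{align*}
where $(n-p)\bm W\sim{\rm Wishart}_d(n-p,\bm I)$ and $\bm\xi_j\sim{\rm N}_d(\bm0,\bm I)$.
The scalar factor in the first formula is $1+O(p/n)$.

Consider first the idealized update in which this factor and all $\Gamma_{j\z}/(m\kappa)$ equal one, $\bm W=\bm I$, $\bm\xi_j=\bm0$, and $e^t$ is omitted from the denominator of $\omega_{j\z}$.
On $\Omega$, we then have $\omega_{j\z}=1+2\z^\top\bm\mu_j+\z^\top\bm A\z+O(\eta^2)$. Consequently, uniformly in $p$,
\begin{align*}
\bm\mu_j^*=\frac2d\bm\mu_j+O(\eta^2),\qquad(t^*-t)\bm I+\bm A^*=\mathcal T\bm A+O(\eta^2),
\end{align*}
where $\mathcal T\bm A=d\ave(\z^\top\bm A\z)\z\z^\top$.
The map $\mathcal T$ is a positive semidefinite operator on symmetric matrices with trace zero, and
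\begin{align*}
\tr(\bm A\,\mathcal T\bm A)=d\ave(\z^\top\bm A\z)^2\le d\ave\|\bm A\z\|^2=\|\bm A\|_F^2.
\end{align*}
Equality requires every $\z\in\mathcal Z$ to be an eigenvector of $\bm A$.
These vectors span $\R^d$ and no two are orthogonal, so this forces $\bm A=\bm O$.
Thus, $\|\mathcal T\|<1$, and $2/d<1$ because $d\ge3$.
We can therefore fix $\eta$ so that the idealized update maps $\Omega$ into the same set with $\eta$ replaced by $(1-c)\eta$, and satisfies $|t^*-t|\le1/2$.

The actual update of $(\bm\mu_1,\dots,\bm\mu_p,\bm A,t)$ differs from the idealized one by $O(\zeta)$ in each component, uniformly in $p$, provided that
\begin{align*}
\frac pn,\quad e^t,\quad\max_{j,\z}\Big|\frac{\Gamma_{j\z}}{m\kappa}-1\Big|,\quad\|\bm W-\bm I\|_F,\quad\max_j\frac{\|\bm\xi_j\|}{\sqrt m}
\end{align*}
are all at most a small $\zeta$.
For a sufficiently small constant $\zeta$, the next state then lies in $\cA^+$.
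The first two conditions hold if $n/p$ is large and $t_0$ is sufficiently negative.
By Chernoff's bound and the union bound, the others fail with probability less than $Mpe^{-cm}$. This proves (ii).
\epf

\subsection{Implications for parameter expansion}
A gamma working prior with shape greater than one satisfies a linear bound in every dimension.

\begin{prp}
\label{prp:PX}
If $e_0>1$, then $\cE_P(g)\le\{1+n\kappa/(e_0-1)\}\cE_S(g)$ for all admissible data and all square-integrable $g$.
\end{prp}

Theorem 4.1 of \cite{h2026} assumes that $e_0>d(d-1)/2$.
For $d\ge3$, all working priors covered by that theorem therefore satisfy $\cE_P\le(1+n\kappa/2)\cE_S$.
If $p$ is fixed and $\Delta=0$, it follows that $\sup_g\cE_C(g)/\cE_P(g)$ is exponentially large in $n$ on the data of Theorem \ref{thm:multi_lower}.
Yet (C), like (P), adds only one univariate log-concave draw to each iteration.

\pf{Proof of Proposition \ref{prp:PX}}
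We may take $g$ to be bounded. With $f=E[g|\theta]$, we have $\cE_P(g)=\cE_S(g)+E\Var(f|\gamma,\tilde t)$.
The second derivative of $-\log p(t|\gamma,\tilde t)$ is $V''+f_0\alpha\ge f_0\alpha$, where $\alpha=e^{\tilde t-t}$.
The Brascamp--Lieb inequality \cite{bl1976} states that $\Var(f)\le E[f'^2/U'']$ under a density $e^{-U}$ with $U''>0$.
Since $\alpha$ is independent of $\theta$,
\begin{align*}
E\Var(f|\gamma,\tilde t)\le E[f'^2/(f_0\alpha)]=E[f'^2]/(e_0-1).
\end{align*}
The Fisher information about $t$ in (\ref{eq:u}) is $\kappa\sum_iw_i^2\le n\kappa$.
Hence $f'^2\le n\kappa\Var(g|\theta)$ by the Cram\'er--Rao inequality.
\epf

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Proof of Proposition \ref{prp:main}}
\label{sec:S1}
We apply (\ref{eq:U}) to a function centered by its average over {\it larger} values of the scale.
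This one-sided centering is useful because the norm $\|\cdot\|_t$ increases with $t$.

\pf{Proof of Proposition \ref{prp:main}}
By density, we may take $g$ to be bounded. Then $f=E[g|\theta]$ is bounded and smooth, and
\begin{align*}
\cE_C(g)=\cE_S(g)+E\Var(f|\gamma).
\end{align*}
We bound the last term conditionally on $\Si_0$, which we take to be $\bm I$.
All expectations below are conditional on $\Si_0$, and we write $\cE=E\Var(g|\theta)$.
The Fisher information of (\ref{eq:u}) for a directional derivative $\partial$ is $\kappa\sum_i\{\partial\log(1+e^{-t}\|\br_i\|^2)\}^2$.
By the Cram\'er--Rao inequality and (\ref{eq:V}),
\begin{align}
f'^2\le(N-V')\Var(g|\theta),\qquad\|\nabla f\|_t^2\le2\Var(g|\theta).\label{eq:CR}
\end{align}
For a function $q$ of $(\B,t)$, let
\begin{align*}
(Hq)(\B,t)=\int_t^\infty q(\B,s)e^{-V(\B,s)}ds\Big/\int_t^\infty e^{-V(\B,s)}ds,
\end{align*}
and let $\Cov_t$ denote covariance under the distribution defining this average.
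Put $\phi=f-Hf$ and $\Phi^2=E\phi^2$.
By part (i) of Lemma \ref{lem:one} below, $\Phi^2=E\Var(f|\B)$.

First, let $\Xi=|V'|+1(|V'|<\tau)V''/\tau$ and $Z=E[\Xi\phi^2]<\infty$.
By part (iii) of Lemma \ref{lem:one} and (\ref{eq:CR}),
\begin{align*}
Z\le6E|\phi f'|\le6\sqrt{\cE(N\Phi^2+Z)}\le6\sqrt{N\cE}\,\Phi+18\cE+Z/2.
\end{align*}
Therefore,
\begin{align}
Z\le12\sqrt{N\cE}\,\Phi+36\cE.\label{eq:Z}
\end{align}

Next, we bound $\nabla\phi$.
For $s\ge t$, the gradients of $f$ and $V$ are bounded and $e^{-V}\le e^{-Ns}$.
Hence $\phi$ is $C^1$ in $\B$, and
\begin{align*}
\nabla\phi=\nabla f-H\nabla f+\Cov_t(f,\nabla V).
\end{align*}
Let $\tr(\bm\xi^\top\bm J_t\bm\xi)=1$ and $k(s)=\partial_{\bm\xi}V(\B,s)=2\kappa\sum_i\br_i^\top\bm\xi^\top\x_i/(e^s+\|\br_i\|^2)$.
With $w_i$ and $V''$ evaluated at $s\ge t$, the Cauchy--Schwarz inequality gives
\begin{align*}
k'(s)^2&\le2\kappa\sum_{i=1}^n\frac{e^{2s}\|\br_i\|^2(e^t+\|\br_i\|^2)}{(e^s+\|\br_i\|^2)^4}
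=2\kappa\sum_{i=1}^n\{e^{t-s}w_i(1-w_i)^3+w_i^2(1-w_i)^2\}\\
&\le2e^{t-s}V''+2(V'')^2/\kappa\le4(V''+e^{t-s})^2.
\end{align*}
By part (iv) of Lemma \ref{lem:one}, $\|\Cov_t(f,\nabla V)\|_t\le4H|f'|$.
Let $q(\B,s)=\|\nabla f(\B,s)\|_s$. Since $\bm J_s\le\bm J_t$ for $s\ge t$, we have $\|H\nabla f\|_t\le Hq$. Thus,
\begin{align*}
\|\nabla\phi\|_t\le q+Hq+4H|f'|.
\end{align*}
Given $\B$, the function $N-V'$ is nonnegative and nonincreasing, with mean $N$.
Hence $F\cdot(N-V')\le N$, where $F$ is the conditional distribution function of $t$.
Part (ii) of Lemma \ref{lem:one} and (\ref{eq:CR}) now give $Eq^2\le2\cE$, $E(Hq)^2\le8\cE$, and $E(H|f'|)^2\le4N\cE$. Therefore,
\begin{align}
E\|\nabla\phi\|_t^2\le(3\sqrt2+8\sqrt N)^2\cE\le169N\cE.\label{eq:grad}
\end{align}

For part (i), integrate (\ref{eq:U}) over $t$ and note that $\min(\tau^2,V'')\le\tau\Xi$.
By (\ref{eq:Z}), (\ref{eq:grad}), and $\tau\le N$, the number $x=\tau\Phi/\sqrt{N\cE}$ satisfies $x^2\le K(12x+205)$.
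Hence $x\le22K$ and $\Phi^2\le250K^2nd\,\cE/\tau^2$.

For part (ii), note that $2\sum_iw_i(1-w_i)\ge{\rm dist}(\sum_iw_i,\mathbb Z)$.
By (\ref{eq:V}), this gives $|V'|+2V''\ge\kappa\Delta$, so that $\Xi\ge\Delta/2$ when $\tau=1/2$.
By (\ref{eq:Z}), the number $x=\Delta\Phi/\sqrt{N\cE}$ satisfies $x^2\le24x+36$.
Hence $\Phi^2\le330nd\,\cE/\Delta^2$.
Averaging over $\Si_0$ finishes the proof of both parts.
\epf

Part (i) of the next lemma is the variance identity of \cite{ej1990}, and part (ii) is a form of Hardy's inequality.
Part (iv) extends the asymmetric Brascamp--Lieb inequality of \cite{mo2013} by the term $e^{t-s}$.

\begin{lem}
\label{lem:one}
Let $T$ have density $\pi\propto e^{-V}$ and distribution function $F$, where $V$ is convex and $C^2$ on $\R$ with $V'$ and $V''$ bounded.
Let $(Hq)(t)=E[q(T)|T>t]$.
Let $f$ be $C^1$ with $f$ and $f'$ bounded, and let $\phi=f-Hf$.
\begin{itemize}
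\item[{\rm(i)}] We have $E\phi^2=\Var(f)$.
\item[{\rm(ii)}] For all $q\ge0$, we have $E(Hq)^2\le4E[Fq^2]$.
\item[{\rm(iii)}] For all $\tau>0$, we have $E[\{|V'|+1(|V'|<\tau)V''/\tau\}\phi^2]\le6E|\phi f'|$.
\item[{\rm(iv)}] If $k$ is $C^1$ and $|k'(s)|\le V''(s)+e^{t-s}$ for $s\ge t$, then $|\Cov(f,k|T>t)|\le2(H|f'|)(t)$.
\end{itemize}
\end{lem}

\pf{Proof}
The hazard rate $\lambda=\pi/(1-F)$ equals $HV'$.
It is therefore bounded, nondecreasing, and at least $\max(V',0)$.
Also, $(Hf)'=-\lambda\phi$.

Part (i) follows by integrating $\{(1-F)(Hf)^2\}'=\pi(\phi^2-f^2)$ over $\R$.

For part (ii), regard $q$ as a function of $y=1-F\in(0,1)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_0^1\Big(\frac1x\int_0^xq\,dy\Big)^2dx\le\int_0^1\frac2{x^{3/2}}\int_0^xq^2\sqrt y\,dy\,dx=4\int_0^1q^2(1-\sqrt y)dy\le4\int_0^1q^2(1-y)dy.
\end{align*}

For part (iii), let $\omega=2+\max\{-1,\min(1,V'/\tau)\}\in[1,3]$. Since $\phi'=f'+\lambda\phi$,
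\begin{align*}
0=\int(\omega\phi^2\pi)'dt=E[\{\omega'+\omega(2\lambda-V')\}\phi^2]+2E[\omega\phi f'].
\end{align*}
The assertion follows because $\omega'\ge1(|V'|<\tau)V''/\tau$ almost everywhere and $2\lambda-V'\ge|V'|$.

For part (iv), let $\pi_t$ and $F_t$ be the density and distribution function of $T$ given $T>t$. By Hoeffding's identity,
\begin{align*}
\Cov(f,k|T>t)=\int_t^\infty\!\!\int_t^\infty R(x,s)f'(x)k'(s)\,ds\,dx,
\end{align*}
where $R(x,s)=F_t(\min(x,s))\{1-F_t(\max(x,s))\}$.
Integration by parts gives
\begin{align*}
\int_t^\infty R(x,s)V''(s)ds=\pi_t(x)-\{1-F_t(x)\}\pi_t(t)\le\pi_t(x).
\end{align*}
Since $\pi_t\le\lambda$ and $\lambda$ is nondecreasing, $F_t(\min(x,s))\le(s-t)\lambda(x)$.
Hence $R(x,s)\le(s-t)\pi_t(x)$ and $\int_t^\infty R(x,s)e^{t-s}ds\le\pi_t(x)$.
Adding the two bounds proves (iv).
\epf

\section{Proof of Lemma \ref{lem:charges}}
\label{sec:S2}
\pf{Proof of Lemma \ref{lem:charges}}
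We use the following fact twice.
Let $-\infty\le x_0<\infty$, and let $\rho>0$ satisfy $\rho(y)\ge A^{-1}e^{\nu(y-x)}\rho(x)$ for $y>x>x_0$.
If $\varphi$ is locally Lipschitz and vanishes for large $x$, then
\begin{align}
\int_{x_0}^\infty\varphi^2\rho\,dx\le\frac{4A}{\nu^2}\int_{x_0}^\infty\varphi'^2\rho\,dx.\label{eq:line}
\end{align}
Indeed, $|\varphi(x)|\sqrt{\rho(x)}\le\sqrt A\int_x^\infty e^{-\nu(y-x)/2}|\varphi'(y)|\sqrt{\rho(y)}dy$, and Young's inequality applies.

For general $d$, use polar coordinates $\z=\bm b_j+e^{-x}\bm\omega$ in the Voronoi cell of $\bm b_j$, which is convex.
As $\z$ moves toward $\bm b_j$, its distance to any other $\bm b_i$ at most doubles.
Since $2\kappa-d=\nu$, we can apply (\ref{eq:line}) on each ray with $\rho=e^{-dx}\Pi$ and $A=4^{\kappa m}$.
We have $|\partial\phi/\partial x|\le\varrho\|\nabla\phi\|$.
Integrating over $\bm\omega$ and summing over the distinct cells gives the first bound.

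Now let $d=2$, identify $\R^2$ with $\mathbb C$, and let $q(z)=\prod_i(z-b_i)$, so that $\Pi=|q|^{-2\kappa}$.
Integrals without a differential are over the plane.
We first show that
\begin{align}
\int\varrho^2|q'/q|^2\phi^2\Pi\le Mm^4\int\varrho^2\|\nabla\phi\|^2\Pi.\label{eq:flow}
\end{align}
For all but finitely many $\vartheta\in[0,2\pi)$, the solutions of $q(z)=e^{-x+{\rm i}\vartheta}$, $x\in\R$, form $m$ smooth arcs, each of which tends to a zero of $q$ as $x\to\infty$.
Let $z$ and $\tilde z$ be the points of one arc with parameters $x<y$.
Let $\mathcal C$ be the closed part of the arc from $z$ to the zero.
Then ${\rm diam}\,\mathcal C\ge\varrho(z)$ and $\max_{\mathcal C}|q|=|q(z)|$.

By the corollary to Theorem 1 of \cite{e2007}, every polynomial $P$ of degree at most $m$ satisfies
${\rm diam}\,\mathcal C\cdot\max_{\mathcal C}|P'|\le4m^2\max_{\mathcal C}|P|$ on any plane continuum $\mathcal C$.
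Hence $|q^{(j)}(\tilde z)|\le L^j|q(z)|$ for all $j$, where $L=4m^2/\varrho(z)$.
Expanding $q$ about $\tilde z$ and evaluating at the zero nearest to $\tilde z$, we get
\begin{align*}
e^{x-y}=|q(\tilde z)/q(z)|\le e^{L\varrho(\tilde z)}-1.
\end{align*}
Since $\log(1+s)\ge s/2$ on $[0,1]$, it follows that $\varrho(\tilde z)\ge e^{x-y}\varrho(z)/(8m^2)$.
Thus, (\ref{eq:line}) applies on each arc with $\rho=\varrho^2\Pi$ and $A=64m^4$.
The element $dx\,d\vartheta$ is $|q'/q|^2$ times the area element, and $|\partial\phi/\partial x|\le|q/q'|\,\|\nabla\phi\|$.
Summing over the arcs and integrating over $\vartheta$ gives (\ref{eq:flow}).

Next, let $\psi=\phi|q|^{-\kappa}$ and $\Psi=\|\nabla\psi\|^2+|q'/q|^2\psi^2$. We show that
\begin{align}
\int\psi^2\le Mm^2\int\varrho^2\Psi,\label{eq:circle}
\end{align}
by an argument on circles in the spirit of the magnetic Hardy inequality of \cite{lapw1999}.
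Fix $z$ with $h=\varrho(z)>0$, and let $b_j$ be a nearest zero.
Let $D_z$ be the disc with center $z$ and radius $h/2$, and let
\begin{align*}
R_z=\{\zeta:|\zeta-z|\le3h,\ \varrho(\zeta)\ge h/(8m)\}\supset D_z.
\end{align*}
Call $r\in[3h/4,5h/4]$ {\it good} if it is at distance at least $h/(8m)$ from every $|b_i-b_j|$.
The good radii have measure at least $h/4$.
A circle about $b_j$ with a good radius lies in $R_z$ and meets $D_z$ in an arc of length at least $h/2$.
On such a circle, $\oint|q'/q|\,|d\zeta|\ge2\pi$ by the argument principle, so that $\oint|q'/q|^2|d\zeta|\ge2\pi/r$. Hence
\begin{align*}
\max\psi^2\le2\min\psi^2+2\Big(\oint\|\nabla\psi\|\,|d\zeta|\Big)^2\le Mr\oint\Psi\,|d\zeta|.
\end{align*}
Integrating over the good radii, we find a subset of $D_z$ with area at least $h^2/8$ on which the integral of $\psi^2$ is at most $Mh^2\int_{R_z}\Psi$.
The Poincar\'e inequality on the disc then gives
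\begin{align*}
\varrho(z)^{-2}\int_{D_z}\psi^2\le M\int_{R_z}\Psi.
\end{align*}
We integrate this over $z$ and use Fubini's theorem.
If $|z-\zeta|\le\varrho(\zeta)/3$, then $\zeta\in D_z$ and $\varrho(z)\le4\varrho(\zeta)/3$, so the left-hand side gives at least $c\int\psi^2$.
If $\zeta\in R_z$, then $|z-\zeta|\le24m\varrho(\zeta)$, so the right-hand side gives at most $Mm^2\int\varrho^2\Psi$.
This proves (\ref{eq:circle}).

Finally, $\Psi\le M(\|\nabla\phi\|^2+|q'/q|^2\phi^2)\Pi$.
Combining (\ref{eq:flow}) and (\ref{eq:circle}) gives the bound with $K_n=Mn^6$.
\epf

\end{document}
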